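\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Uper}{\mathcal{U}_{\mathrm{per}}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{Limits of Availability Enhancement by Time-Dependent Repair of Prescribed Mean in a Repairable System with Degraded State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a repairable system with a good, a degraded and a failed state and a finite maximum repair time. Under time-independent repair rates, its availability and its good-state probability converge to steady-state values $A_e$ and $p_{e0}$. Adu and Hu proposed space-time dependent repair rates as a means of enhancing availability. We ask how much such rates can gain if, at each elapsed repair time, their time averages may not exceed the given rates. When the given rates are positive and nondecreasing, we answer two questions. 1) \emph{How large can the gain be?} The long-run mean availability is at most $A_e^{1/2}$, the long-run mean good-state probability is at most $p_{e0}^{1/3}$, and both exponents are optimal. Periodic repair schedules built from Sidon sets attain the best possible values up to a factor that depends only on a lower bound for the integrals of the given rates over the first half of the repair interval. 2) \emph{When is there any gain?} The availability can be raised if and only if $A_e<1/2$. The good-state probability can be raised if and only if $\rho_1+\rho_2>1$, where $\rho_i$ is the rate of transition to state $i$ times the mean sojourn time there.
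\end{abstract}

\section{Introduction}

Equipment that is repaired rather than replaced passes repeatedly through periods of normal, impaired and suspended operation. The maintenance plan decides how time is divided among them, and a basic choice in such a plan is whether to keep the repair effort steady or to vary it. We study this choice for the three-state model of Gupta and Agarwal \cite{GA}, in the form with finite maximum repair time analyzed by Adu and Hu \cite{AH}. With $0,1,2$ labeling the good, degraded and failed states, the model reads
\begin{equation}\label{system}
\left\{\begin{array}{l}
\displaystyle \dot p_0(t)=-(\lambda_1+\lambda_2)p_0(t)+\sum_{i=1}^2\int_0^L\mu_i(x,t)p_i(x,t)\,dx,\\[1ex]
\partial_tp_1(x,t)+\partial_xp_1(x,t)=-(\mu_1(x,t)+\lambda_2)p_1(x,t),\\[1ex]
\partial_tp_2(x,t)+\partial_xp_2(x,t)=-\mu_2(x,t)p_2(x,t),
\end{array}\right.
\end{equation}
with boundary conditions
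\begin{equation}\label{BC}
p_1(0,t)=\lambda_1p_0(t),\qquad p_2(0,t)=\lambda_2p_0(t)+\lambda_2\int_0^Lp_1(x,t)\,dx,
\end{equation}
and initial conditions
\begin{equation}\label{IC}
p_0(0)=\phi_0,\qquad p_i(x,0)=\phi_i(x),\quad i=1,2.
\end{equation}
Here
\begin{enumerate}[1)]
\item $\lambda_1,\lambda_2>0$ are the degradation and failure rates. We put $\Lambda=\lambda_1+\lambda_2$, $\kappa_1=\lambda_2$ and $\kappa_2=0$.
\item $x\in(0,L)$ is the elapsed repair time, and $L<\infty$. The repair rates $\mu_i\ge0$ are Borel functions. They are called \emph{admissible} if along every characteristic $t-x=\mathrm{const}$ their integrals are finite up to each $l<L$ and infinite up to $L$.
\item $p_0(t)$ is the probability of the good state and $\hat p_i(t)=\int_0^Lp_i(x,t)\,dx$ is that of state $i$. The \emph{availability} $A(t)=p_0(t)+\hat p_1(t)$ is the probability that the system is operational. We also write
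\[
P_0=p_0,\qquad P_1=A,\qquad P_2\equiv1.
\]
\item The initial datum is nonnegative and has norm one in $X=\mathbb R\times L^1(0,L)\times L^1(0,L)$, equipped with the sum norm.
\end{enumerate}

Fix admissible time-independent rates $\bar\mu_1(x),\bar\mu_2(x)$ that are positive on $(0,L)$, and set
\begin{equation}\label{loads}
\bar H_i(x)=\int_0^x\bar\mu_i(y)\,dy,\quad G_i(x)=e^{-\kappa_ix-\bar H_i(x)},\quad m_i=\int_0^LG_i(x)\,dx,\quad \rho_i=\lambda_im_i.
\end{equation}
Thus $m_i$ is the mean sojourn time in state $i$. In \cite[Section 2]{AH}, where $m_1,m_2$ are denoted by $C_0,C_1$, the solution for time-independent rates is shown to converge exponentially to a steady state. Its good-state probability and availability are
\begin{equation}\label{steady}
p_{e0}=\frac1{(1+\rho_1)(1+\rho_2)},\qquad A_e=\frac1{1+\rho_2}.
\end{equation}
With the aim of enhancing availability, \cite[Section 3]{AH} then proposes space-time dependent rates for steering the system to a steady state; see \cite{AH2} for the two-state case. Our question is how far such rates can improve on the steady state itself.

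Unlimited repair makes the question trivial, so we fix the average effort. Let $\mathcal U_T$ be the set of admissible $\vec\mu=(\mu_1,\mu_2)$ with
\begin{equation}\label{budget}
\frac1T\int_0^T\mu_i(x,t)\,dt\le\bar\mu_i(x)\quad\text{for a.e. }x\in(0,L),\quad i=1,2.
\end{equation}
This constraint concerns the rates themselves. It is not weighted by the state, and it does not restrict peak values. The best long-run performances are
\begin{equation}\label{values}
V_0=\limsup_{T\to\infty}\sup_{\vec\mu\in\mathcal U_T}\frac1T\int_0^Tp_0(t)\,dt,\qquad
V_1=\limsup_{T\to\infty}\sup_{\vec\mu\in\mathcal U_T}\frac1T\int_0^TA(t)\,dt.
\end{equation}

{\it Assumption on the given rates.} Several of our results require the sojourn times to be new better than used in expectation \cite{BP}, that is,
\begin{equation}\label{NBUE}
\int_x^LG_i(y)\,dy\le m_iG_i(x),\qquad 0\le x<L,\quad i=1,2.
\end{equation}
This holds whenever $\bar\mu_1,\bar\mu_2$ are nondecreasing, since then $G_i(x+y)\le G_i(x)G_i(y)$. Under \eqref{NBUE} we prove that
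\begin{equation}\label{main1}
V_0\le p_{e0}^{1/3},\qquad V_1\le A_e^{1/2},
\end{equation}
that neither exponent can be increased, and that
\begin{equation}\label{main2}
V_0>p_{e0}\iff\rho_1+\rho_2>1,\qquad V_1>A_e\iff A_e<\tfrac12.
\end{equation}
For nondecreasing rates with $\bar H_i(L/2)\ge\beta$, we also determine $V_0$ and $V_1$ for all $\lambda_1,\lambda_2$, up to a factor depending only on $\beta$. The schedules that achieve this keep the system away from equilibrium. Sharing time among steady states raises the availability by at most a logarithmic factor (Remark \ref{rem_log}).

Optimal open-loop repair of related systems was studied in \cite{BHM,HL}. The comparison of a periodic control with the constant control of the same mean is known as the gain of entrainment problem. The closest result is that of Sadeghi {\it et al.}\ \cite{SAMS}. They showed that there is no gain for $\dot A=\mu(t)(1-A)-\lambda A$, which is the availability equation when the repair rate ignores the elapsed repair time. Katz {\it et al.}\ \cite{KKGM} showed that the gain vanishes to first order for a class of bilinear systems that includes finite master equations. Massas and Margaliot \cite{MM} recently ruled out any gain in the ribosome flow model. These works are finite-dimensional, and we know of no earlier determination of the size of the gain, or of its threshold, for rates depending on both $x$ and $t$.

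Two of our tools are borrowed. Time averages of logarithms were used by Clairambault, Gaubert and Perthame \cite{CGP} to compare Floquet and Perron eigenvalues of age-structured equations. The Sidon sequence behind our schedules is that of Erd\H os and Tur\'an \cite{ET}. We do not use the controllability theorems of \cite{AH,AH2}.

Section \ref{sec_upper} describes the solutions for time-dependent rates and proves two upper bounds on every finite horizon. Section \ref{sec_design} constructs periodic repair actions which show that these bounds are sharp in the senses just stated. Section \ref{sec_concl} concludes, and an elementary inequality is proved in the Appendix.

\section{Well-posedness and Upper Bounds on the Availability}\label{sec_upper}

For admissible rates let $H_i(x,s)=\int_0^x\mu_i(y,s+y)\,dy$. By a solution of \eqref{system}--\eqref{IC} we mean a locally bounded $X$-valued function $\vec p=(p_0,p_1,p_2)^T$ that satisfies the transport equations along characteristics,
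\begin{equation}\label{char}
p_i(x,t)=\begin{cases}
\lambda_iP_{i-1}(t-x)\,e^{-\kappa_ix-H_i(x,t-x)},&x<t,\\
\phi_i(x-t)\,e^{-\kappa_it-\int_0^t\mu_i(x-t+r,r)\,dr},&x\ge t,
\end{cases}
\end{equation}
and has total mass one. The latter is the integrated form of the first equation in \eqref{system}. Consequently,
\begin{equation}\label{mass}
P_i(t)=P_{i-1}(t)+\hat p_i(t),\qquad i=1,2.
\end{equation}

We shall also use the random process from which such equations are derived \cite{Cox}. Shocks of types $1$ and $2$ arrive as independent Poisson processes of rates $\lambda_1$ and $\lambda_2$. A shock of type $i$ moves the system to state $i$ if its current label is smaller than $i$, and is ignored otherwise. A repair begun in state $i$ at time $s$ needs more than $x$ time units with probability $e^{-H_i(x,s)}$, independently of later shocks. If it is completed, it returns the system to state $0$.

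\begin{prop}\label{prop_basic}
For admissible rates, \eqref{system}--\eqref{IC} has a unique solution, which is the distribution of this process. Moreover:
\begin{enumerate}[(1)]
\item $P_{i-1}(t)\ge e^{-(\lambda_i+\kappa_i)x}P_{i-1}(t-x)$ for $0\le x\le t$ and $i=1,2$;
\item $e^{-\Lambda L}\le p_0(t)\le A(t)\le1$ for $t\ge L$;
\item two solutions with the same rates differ at time $t$ by at most $2(1-e^{-\Lambda L})^{\lfloor t/L\rfloor}$ in $X$.
\end{enumerate}
\end{prop}

\begin{proof}
Insert \eqref{char} into \eqref{mass}, first for $i=2$ and then for $i=1$. Each time we obtain a linear Volterra equation of the second kind for $P_{i-1}$ with bounded kernel, which gives uniqueness. The process enters state $i$ with intensity $\lambda_i$ times the probability of a smaller label. If it enters at time $s$, it stays longer than $x$ with probability $e^{-\kappa_ix-H_i(x,s)}$. Hence its distribution satisfies \eqref{char}--\eqref{mass}.

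The set of labels smaller than $i$ can be left only through shocks of total rate $\lambda_i+\kappa_i$, which gives (1). At the end of a shock-free interval of length $L$ the system is in state $0$, which gives (2). For (3) we use Doeblin's coupling argument. Drive two copies by the same shocks, and let them move together after the first shock-free interval $[kL,(k+1)L]$.
\end{proof}

By (3), $V_0$ and $V_1$ do not depend on the initial datum. If the rates have period $T_0$ in time, then (3) also shows that $\vec p(kT_0)$ is a Cauchy sequence and that all solutions approach one periodic solution. We write $\mean{f}=\lim_{T\to\infty}T^{-1}\int_0^Tf\,dt$. Let $\Uper$ be the set of admissible periodic $\vec\mu$ with
\[
\mean{\mu_i(x,\cdot)}=\bar\mu_i(x),\qquad 0<x<L,\quad i=1,2.
\]
Such rates belong to $\mathcal U_T$ whenever $T$ is a multiple of the period, so $\mean{p_0}\le V_0$ and $\mean A\le V_1$. In particular $V_0\ge p_{e0}$ and $V_1\ge A_e$.

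The constraint \eqref{budget} will be used through its consequence
\begin{equation}\label{budgetH}
\int_0^{T-x}H_i(x,s)\,ds=\int_0^x\!\int_0^{T-x}\mu_i(y,s+y)\,ds\,dy\le T\bar H_i(x),\qquad 0<x<L<T.
\end{equation}
To exploit \eqref{NBUE}, define
\[
d\pi_i=\frac{G_i(x)}{m_i}\,dx,\qquad U_i(x)=\frac1{m_i}\int_x^LG_i(y)\,dy.
\]
The decreasing bijection $U_i\colon(0,L)\to(0,1)$ carries the probability measure $\pi_i$ to Lebesgue measure. Condition \eqref{NBUE} says that $U_i\le G_i$. It therefore implies $U_i'\le-U_i/m_i$, and hence
\begin{equation}\label{Ubounds}
U_i(x)\le G_i(x)\le e^{-\bar H_i(x)},\qquad U_i(x)\le e^{-x/m_i}.
\end{equation}

Our first bound is expressed through the functions
\[
\Psi_i(y)=y\Big(1+\lambda_i\int_0^Le^{-\kappa_ix-\bar H_i(x)/y}\,dx\Big),\quad y>0,\qquad \Psi_i(0)=0.
\]
The difference $\Psi_i(y)-y$ is continuous, nonnegative and nondecreasing. Thus $\Psi_i$ is an increasing bijection of $[0,\infty)$ whose inverse is $1$-Lipschitz. Define $0<\theta_0\le\theta_1\le1$ by
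\begin{equation}\label{theta}
\Psi_2(\theta_1)=1,\qquad\Psi_1(\theta_0)=\theta_1.
\end{equation}

\begin{thm}\label{thm_root}
For every $T>0$, every $\vec\mu\in\mathcal U_T$ and every initial datum,
\begin{equation}\label{rootT}
\frac1T\int_0^TA(t)\,dt\le\theta_1+\frac LT,\qquad \frac1T\int_0^Tp_0(t)\,dt\le\theta_0+\frac{2L}T.
\end{equation}
If \eqref{NBUE} holds, then $\theta_1\le A_e^{1/2}$ and $\theta_0\le p_{e0}^{1/3}$, so that \eqref{main1} holds.
\end{thm}

\begin{proof}
We may assume $T>L$. Fix $i$ and let $y=T^{-1}\int_0^{T-L}P_{i-1}(s)\,ds$. If $y>0$, apply Jensen's inequality to the probability measure $P_{i-1}(s)\,ds/(Ty)$ on $(0,T-L)$. Using $P_{i-1}\le1$ and \eqref{budgetH}, we get
\[
\frac1T\int_0^{T-L}P_{i-1}(s)e^{-H_i(x,s)}\,ds\ge y\exp\Big(-\frac1{Ty}\int_0^{T-L}H_i(x,s)\,ds\Big)\ge y\,e^{-\bar H_i(x)/y}.
\]
With \eqref{char}--\eqref{mass} this gives $T^{-1}\int_0^TP_i\,dt\ge\Psi_i(y)$, which is also true if $y=0$. Therefore
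\[
\frac1T\int_0^TP_{i-1}\,dt\le y+\frac LT\le\Psi_i^{-1}\Big(\frac1T\int_0^TP_i\,dt\Big)+\frac LT.
\]
Taking $i=2$ and then $i=1$ proves \eqref{rootT}.

Now assume \eqref{NBUE} and let $0<y\le1$. By \eqref{Ubounds},
\[
\int_0^Le^{-\kappa_ix-\bar H_i(x)/y}\,dx=m_i\int e^{-(1/y-1)\bar H_i}\,d\pi_i\ge m_i\int U_i^{1/y-1}\,d\pi_i=m_iy.
\]
Hence $\Psi_i(y)\ge y+\rho_iy^2\ge(1+\rho_i)y^2$. It follows that $\theta_1^2\le A_e$ and
\[
(1+\rho_1)\theta_0^3\le\theta_0\Psi_1(\theta_0)=\theta_0\theta_1\le\theta_1^2\le A_e .
\]
By \eqref{steady}, this is $\theta_0^3\le p_{e0}$.
\end{proof}

The second bound identifies a power mean that time-dependent repair cannot improve at all. It rests on the following inequality, which is proved in the Appendix.

\begin{prop}\label{prop_ineq}
Let $\rho>0$, and let $v\in L^1(0,1)$ satisfy $0<v(z)\le z^{-1-\rho}$. Define $u>0$ by $1+\rho\int_0^1v\,dz=(1+\rho)/u$. Then
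\[
\int_0^1\ln v(z)\,dz\le(1+\rho)\big(1-u^{1/\rho}\big).
\]
\end{prop}

\begin{thm}\label{thm_power}
Assume \eqref{NBUE}. For every $T>2L$, every $\vec\mu\in\mathcal U_T$ and every initial datum,
\begin{equation}\label{power}
\int_{2L}^T\Big(\frac{A(t)}{A_e}\Big)^{1/\rho_2}dt\le T+\Lambda L^2,\qquad
\int_{2L}^T\Big(\frac{p_0(t)}{p_{e0}}\Big)^{1/(\rho_1+\rho_2)}dt\le T+\Lambda L^2.
\end{equation}
In particular, $V_1=A_e$ if $\rho_2\le1$, and $V_0=p_{e0}$ if $\rho_1+\rho_2\le1$.
\end{thm}

\begin{proof}
For $t\ge2L$ put
\[
v_i(x,t)=\frac{p_i(x,t)}{\lambda_iP_{i-1}(t)G_i(x)},\qquad u_i(t)=(1+\rho_i)\frac{P_{i-1}(t)}{P_i(t)}.
\]
These are positive by Proposition \ref{prop_basic} (2), and \eqref{mass} becomes
\[
1+\rho_i\int v_i(\cdot,t)\,d\pi_i=\frac{1+\rho_i}{u_i(t)}.
\]
Since $H_i\ge0$, formula \eqref{char} and Proposition \ref{prop_basic} (1) give $v_i\le e^{\lambda_ix}/G_i$. By \eqref{Ubounds} this is at most $U_i^{-1-\rho_i}$. After the change of variable $z=U_i(x)$, Proposition \ref{prop_ineq} yields
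\begin{equation}\label{pointwise}
\int\ln v_i(\cdot,t)\,d\pi_i\le(1+\rho_i)\big(1-u_i(t)^{1/\rho_i}\big).
\end{equation}

On the other hand, \eqref{char} gives
\[
\ln v_i(x,t)=\ln P_{i-1}(t-x)-\ln P_{i-1}(t)+\bar H_i(x)-H_i(x,t-x).
\]
Integrating in time and using \eqref{budgetH} and Proposition \ref{prop_basic} (2), we obtain
\begin{align*}
\int_{2L}^T\ln v_i(x,t)\,dt&\ge\int_{2L-x}^{2L}\ln P_{i-1}\,dt-\int_{T-x}^T\ln P_{i-1}\,dt-2L\bar H_i(x)\\
&\ge-\Lambda L^2-2L\bar H_i(x).
\end{align*}
By \eqref{Ubounds}, $\int\bar H_i\,d\pi_i\le-\int\ln U_i\,d\pi_i=1$. In particular all four terms of $\ln v_i$ are integrable with respect to $d\pi_i\,dt$. Fubini's theorem and \eqref{pointwise} now give
\[
\int_{2L}^Tu_i^{1/\rho_i}\,dt\le T-2L+\frac{\Lambda L^2+2L}{1+\rho_i}\le T+\Lambda L^2,\qquad i=1,2.
\]
We have $u_2=A/A_e$ and $u_1u_2=p_0/p_{e0}$. So the case $i=2$ is the first inequality in \eqref{power}. The second follows from H\"older's inequality with exponents $(\rho_1+\rho_2)/\rho_i$. Finally, if an exponent in \eqref{power} is at least one, the corresponding power mean dominates the arithmetic mean. Letting $T\to\infty$ proves the last assertion.
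\end{proof}

\section{Availability Enhancement via Time-Dependent Repair Actions}\label{sec_design}

We now turn to the converse of Theorems \ref{thm_root} and \ref{thm_power}.

\medskip
\noindent\textbf{Problem Statement.} Given $\lambda_i$ and $\bar\mu_i$, find $\vec\mu\in\Uper$ for which $\mean{p_0}$ and $\mean A$ are comparable to $V_0$ and $V_1$, and decide when they can exceed $p_{e0}$ and $A_e$.
\medskip

The proof of Theorem \ref{thm_root} suggests how to proceed. If repairs end only during short pulses, then most failures occur soon after a pulse. The effort can then be reserved for repairs that begin soon after one pulse and end at another. Their durations are close to differences of pulse times. Equally spaced pulses would concentrate the effort on a few values of $x$, whereas \eqref{budget} restricts it at each $x$ separately. We therefore use pulse times whose differences do not repeat.

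\subsection{Design of the repair actions}\label{sub_design}

We first design a single repair rate $\nu$. The data are a failure rate $\lambda$, a positive nondecreasing admissible rate $\bar\nu(x)$ with $K(x)=\int_0^x\bar\nu\,dy$, and numbers $\ell\in(0,L)$, $b\in(0,1]$, $\delta\in(0,1/\lambda]$. We assume that
\begin{equation}\label{data}
\lambda L\ge100,\qquad K(L/2)\ge b,\qquad\lambda\ell K(\ell)\ge b.
\end{equation}
By Bertrand's postulate there is a prime $n$, necessarily odd, with $2+\lambda\ell/50<n\le4+\lambda\ell/25$. Put $\Delta=\ell+1/\lambda$ and $D=n/\lambda$. Then
\begin{equation}\label{Dbounds}
\max\Big\{\frac3\lambda,\frac\Delta{50}\Big\}\le D\le\min\Big\{4\Delta,\frac{2L}{25}\Big\}.
\end{equation}
Following \cite{ET}, let $d_k=2nk+(k^2\bmod n)$ for $k\in\mathbb Z$, with the residue taken in $\{0,\dots,n-1\}$. The times $t_k=d_k/\lambda$ satisfy
\begin{equation}\label{gaps}
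t_0=0,\qquad D<t_{k+1}-t_k<3D,\qquad t_{k+n}=t_k+2nD.
\end{equation}
The intervals $[t_k,t_k+\delta)$ are the \emph{pulses}, and $W$ denotes their union. Let
\[
w=\delta^{-1}\one_{[0,\delta)},\qquad g(y)=e^{-\lambda y/2}\one_{\{y\ge0\}},\qquad\varepsilon=\frac b{15000}.
\]
We define $\nu=\nu^{(1)}+\nu^{(2)}+\nu^{(3)}$, where
\begin{align}
\nu^{(1)}(x,t)&=\varepsilon\one_{\{x\ge\ell\}}\sum_{\substack{j,k\in\mathbb Z\\ j\not\equiv k\ (\mathrm{mod}\ n)}}w(t-t_j)\,g(t-x-t_k),\label{nu1}\\
\nu^{(2)}(x)&=\tfrac14\bar\nu(x)\one_{\{x\ge4L/5\}},\label{nu2}\\
\nu^{(3)}(x,t)&=2D\Big(\bar\nu(x)-\mean{\nu^{(1)}(x,\cdot)}-\nu^{(2)}(x)\Big)\sum_{j\in\mathbb Z}w(t-t_j).\label{nu3}
\end{align}
The first term serves repairs that began soon after a pulse. The second enforces the maximum repair time. The third spends the remaining effort during pulses, which brings the system back into step if it has fallen out of step.

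In the three-state system we use one such schedule for $\mu_2$ and run a faster one for $\mu_1$ just after each pulse of the first. The outcome is expressed by the unique numbers $\ell_2,\ell_1\in(0,L)$ and $\alpha_1,\alpha_0$ determined successively by
\begin{align}
\lambda_2\ell_2\bar H_2(\ell_2)&=1,&\alpha_1&=\frac1{1+\lambda_2\ell_2},\label{alpha1}\\
\lambda_1\ell_1\bar H_1(\ell_1)&=\alpha_1,&\alpha_0&=\frac1{(1+\lambda_1\min\{\ell_1,1/\lambda_2\})(1+\lambda_2\ell_2)}.\label{alpha0}
\end{align}
These have the form of \eqref{steady}, with new time scales in place of the mean sojourn times.

\begin{thm}\label{thm_main1}
Let $\bar\mu_1,\bar\mu_2$ be positive and nondecreasing, with $\bar H_i(L/2)\ge\beta$ for $i=1,2$ and some $\beta\in(0,1]$. For all $\lambda_1,\lambda_2>0$ there is $\vec\mu\in\Uper$, with $\mu_i/\bar\mu_i$ bounded, such that
\[
c\,\alpha_1\le\mean A\le V_1\le4\alpha_1,\qquad c\,\alpha_0\le\mean{p_0}\le V_0\le34\alpha_0,
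\]
where $c>0$ depends only on $\beta$.
\end{thm}

\begin{corollary}\label{cor_sharp}
Let $L=1$, $N\ge2$ and
\[
\lambda_1=N^3,\qquad\lambda_2=N^2,\qquad\bar\mu_1(x)=\frac{N^2}{1-x},\qquad\bar\mu_2(x)=\frac1{1-x}.
\]
Then $p_{e0}\le6N^{-3}$ and $A_e\le2N^{-2}$, whereas some $\vec\mu\in\Uper$ gives $\mean A\ge\mean{p_0}\ge c/N$ with an absolute constant $c>0$. Thus neither exponent in \eqref{main1} can be increased, even at the price of a constant factor.
\end{corollary}

The exponents in Theorem \ref{thm_power} are optimal for every individual system.

\begin{thm}\label{thm_main2}
Let $\bar\mu_1,\bar\mu_2$ be positive and let $0<\eta<1$. If $q>1/(\rho_1+\rho_2)$, there is $\vec\mu\in\Uper$ with $|\mu_i-\bar\mu_i|\le\eta\bar\mu_i$ and $\mean{p_0^q}>p_{e0}^q$. If $q>1/\rho_2$, there is such a $\vec\mu$ with $\mean{A^q}>A_e^q$. Consequently, under \eqref{NBUE} both equivalences in \eqref{main2} hold.
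\end{thm}

\subsection{Proofs of Theorems \ref{thm_main1}--\ref{thm_main2}}

We first check that the schedule uses exactly the prescribed effort.

\begin{prop}\label{prop_mean}
Under \eqref{data}, the rate $\nu$ is admissible, has period $2nD$, and satisfies $\mean{\nu(x,\cdot)}=\bar\nu(x)$. The ratio $\nu/\bar\nu$ is bounded, and
\begin{equation}\label{nu3lower}
\nu^{(3)}(x,t)\ge D\bar\nu(x)\sum_jw(t-t_j).
\end{equation}
\end{prop}

\begin{proof}
The integers $d_j-d_k$ with $0\le k<n$, $j\in\mathbb Z$ and $j\not\equiv k\pmod n$ are distinct. Indeed, with $h=j-k$ we have $|d_j-d_k-2nh|<n$, so the difference determines $h$. Also $d_j-d_k\equiv2hk+h^2\pmod n$, and $2h$ is invertible modulo $n$. So the difference determines $k$ as well.

For every real $y$ we have $\sum_{d\in\mathbb Z}g(y+d/\lambda)\le(1-e^{-1/2})^{-1}<3$. Hence $\nu^{(1)}$ is bounded, and it has period $2nD$ by \eqref{gaps}. For $x\ge\ell$, unfolding the integral over one period gives
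\[
\mean{\nu^{(1)}(x,\cdot)}=\frac\varepsilon{2nD}\int_{\mathbb R}w(r)\sum_{k=0}^{n-1}\sum_{j\not\equiv k}g\Big(r-x+\frac{d_j-d_k}\lambda\Big)\,dr\le\frac{3\varepsilon}{2nD}.
\]
By \eqref{Dbounds}, $nD=\lambda D^2\ge\lambda\ell^2/2500$. Together with \eqref{data} and the monotonicity of $\bar\nu$, this yields
\[
\mean{\nu^{(1)}(x,\cdot)}\le\frac b{4\lambda\ell^2}\le\frac{K(\ell)}{4\ell}\le\frac{\bar\nu(x)}4,\qquad x\ge\ell.
\]
Thus the bracket in \eqref{nu3} lies between $\bar\nu/2$ and $\bar\nu$ for all $x$, which proves \eqref{nu3lower}. The mean of $\sum_jw(t-t_j)$ is $1/(2D)$, so $\mean\nu=\bar\nu$. Since $\bar\nu\ge\bar\nu(\ell)>0$ wherever $\nu^{(1)}\neq0$, the ratio $\nu/\bar\nu$ is bounded. This and $\nu\ge\nu^{(2)}$ give admissibility.
\end{proof}

Next consider the two-state process that goes down at rate $\lambda$ and is repaired at rate $\nu$. Call a repair \emph{punctual} if it ends in $W$. Start the process in the up state at a time $\sigma_0$, and let $\sigma_1<\sigma_2<\cdots$ be the later times at which punctual repairs end.

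\begin{prop}\label{prop_sync}
Under \eqref{data} there is $M>0$, depending only on $b$, such that:
\begin{enumerate}[(1)]
\item $\E(\sigma_j-\sigma_0)\le ML+(j-1)M\Delta$ for every $\sigma_0$ and every $j\ge1$;
\item if $\sigma_0\in W$, then $\E\,\#\{j\ge0:\sigma_j\le\sigma_0+T\}\ge T/(4M\Delta)$ for every $T>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider a repair begun at an arbitrary time $s$. Let $j_0$ be the first index with $t_{j_0}>s$, and let $j_1$ be the first with $t_{j_1}\ge s+L/2$. By \eqref{data}--\eqref{gaps},
\[
t_{j_1}+\delta-s\le\frac L2+\frac{6L}{25}+\frac L{100}<\frac{4L}5.
\]
By \eqref{nu3lower} and monotonicity, each pulse $j$ with $j_0\le j\le j_1$ contributes at least
\[
D\bar\nu(t_j-s)\ge\tfrac13\big[K(t_j-s)-K\big((t_{j-1}-s)^+\big)\big]
\]
to $\int_0^{4L/5}\nu(y,s+y)\,dy$. These contributions add up to at least $K(L/2)/3\ge b/3$. So the repair lasts less than $4L/5$ with probability at least $\gamma=1-e^{-b/3}$. Such a repair is almost surely punctual, because $\nu(x,t)=0$ when $x<4L/5$ and $t\notin W$.

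The number of up--down cycles until $\sigma_1$ therefore has mean at most $1/\gamma$. Given the past, each cycle has mean length at most $1/\lambda+L\le2L$. Hence
\begin{equation}\label{anystart}
\E(\sigma_1-\sigma_0)\le2L/\gamma\qquad\text{for every }\sigma_0.
\end{equation}

Now suppose $\sigma_0\in[t_k,t_k+\delta)$. The first repair begins at $s=\sigma_0+\xi/\lambda$, where $\xi$ is exponential with mean one. Let $Y$ be its duration. Since $\lambda\delta\le1$,
\[
\varepsilon g(s-t_k)\ge h:=\varepsilon e^{-(1+\xi)/2}.
\]
By \eqref{nu1}, every complete pulse $j\not\equiv k\pmod n$ with $t_j\ge s+\ell$ adds at least $h$ to the integrated rate of this repair. Any half-open interval of length $6D$ contains two consecutive $t_j$, hence one with $j\not\equiv k$. It follows that
\[
\Prob(Y>\ell+\delta+6Dr\mid\xi)\le e^{-rh},\qquad r=0,1,2,\dots,
\]
the left side being zero once $\ell+\delta+6Dr\ge L$. We have $(1-e^{-h})^{-1}\le1+1/h$ and $\E(1/h)=2e^{1/2}/\varepsilon<4/\varepsilon$. Therefore
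\[
\E Y\le\Delta+6D(1+4/\varepsilon)\le M_1\Delta,\qquad M_1=25+96/\varepsilon.
\]
The probability that this repair is not punctual is at most $\Prob(Y\ge4L/5)\le5M_1\Delta/(4L)$. In that event we apply \eqref{anystart} at its end. Thus
\begin{equation}\label{goodstart}
\E(\sigma_1-\sigma_0)\le\frac1\lambda+M_1\Delta+\frac{5M_1\Delta}{4L}\cdot\frac{2L}\gamma\le M\Delta\qquad\text{for }\sigma_0\in W,
\end{equation}
where $M=1+M_1+3M_1/\gamma\ge2/\gamma$.

Every $\sigma_j$ with $j\ge1$ lies in $W$. So (1) follows from \eqref{anystart}, \eqref{goodstart} and the strong Markov property. If $\sigma_0\in W$, the same argument gives $\E(\sigma_j-\sigma_0)\le jM\Delta$. By Markov's inequality, $\Prob(\sigma_j\le\sigma_0+T)\ge1/2$ for each integer $0\le j\le T/(2M\Delta)$. There are at least $T/(2M\Delta)$ such integers, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main1}]
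\emph{Step 1: upper bounds.} By Theorem \ref{thm_root} it suffices to estimate $\theta_1$ and $\theta_0$. If $\theta_1\le\bar H_2(\ell_2)$, then $\lambda_2\ell_2\theta_1\le1$. Otherwise $\bar H_2/\theta_1\le1$ on $(0,\ell_2)$, and $1=\Psi_2(\theta_1)\ge\lambda_2\ell_2\theta_1/e$. In both cases $(1+\lambda_2\ell_2)\theta_1\le1+e$, so $\theta_1\le4\alpha_1$.

Let $\ell'=\min\{\ell_1,1/\lambda_2\}$. If $\theta_0\le\bar H_1(\ell_1)$, then $\lambda_1\ell'\theta_0\le\alpha_1$. Otherwise $\theta_1=\Psi_1(\theta_0)\ge\lambda_1\ell'\theta_0/e^2$. Since $\theta_0\le\theta_1\le4\alpha_1$, in both cases $(1+\lambda_1\ell')\theta_0\le4(1+e^2)\alpha_1$. Hence $\theta_0\le34\alpha_0$.

In the remaining steps $c$ denotes positive constants depending only on $\beta$. We put $\Delta_i=\ell_i+1/\lambda_i$, so that $\alpha_1=1/(\lambda_2\Delta_2)$. All pulses have width $\delta=\min\{1/\lambda_1,1/\lambda_2\}$, and the system starts in state $0$ at time $0$.

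We use two features of the process. First, the alternation between operation and failure is the two-state process with rates $(\lambda_2,\mu_2)$, whatever $\mu_1$ is. Second, each operational period begins in state $0$. During it the system follows the two-state process with rates $(\lambda_1,\mu_1)$, stopped at an independent exponential time of rate $\lambda_2$.

\emph{Step 2: choice of $\mu_2$.} If $\lambda_2L<100$, take $\mu_2=\bar\mu_2$. Then both $\mean A=A_e$ and $\alpha_1$ lie in $[1/101,1]$.

If $\lambda_2L\ge100$, let $\mu_2$ be the rate of Section \ref{sub_design} for $(\lambda,\bar\nu,\ell,b)=(\lambda_2,\bar\mu_2,\ell_2,\beta)$. Denote its parameters by $n_2,D_2,t_k$. By Proposition \ref{prop_sync} (2),
\begin{equation}\label{count}
\E\,\#\{\text{operational periods beginning in a pulse of $\mu_2$ by time $T$}\}\ge\frac{cT}{\Delta_2}.
\end{equation}
Each such period lasts at least $1/\lambda_2$ with probability $e^{-1}$. Thus in both cases
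\begin{equation}\label{Alower}
\mean A\ge c\,\alpha_1.
\end{equation}

\emph{Step 3: the cases $\lambda_1L<100$ or $\lambda_2\Delta_1\ge1/4$.} Take $\mu_1=\bar\mu_1$. From \eqref{char}--\eqref{mass},
\[
\mean A\le\big(1+\lambda_1\min\{L,1/\lambda_2\}\big)\mean{p_0}.
\]
In the first case the factor is at most $101$. In the second case $\lambda_1/\lambda_2\le4(1+\lambda_1\ell_1)$, so the factor is at most $5(1+\lambda_1\ell')$. By \eqref{Alower}, $\mean{p_0}\ge c\,\alpha_0$.

From now on $\lambda_1L\ge100$ and $\lambda_2\Delta_1<1/4$. This implies
\begin{equation}\label{remaining}
\lambda_1>4\lambda_2,\qquad\delta=\frac1{\lambda_1},\qquad\alpha_0=\frac{\alpha_1}{\lambda_1\Delta_1}.
\end{equation}

\emph{Step 4: the case $\lambda_2L<100$.} Since $\alpha_1\ge1/101$, the data
\[
(\lambda,\bar\nu,\ell,b)=(\lambda_1,\bar\mu_1,\ell_1,\min\{\beta,1/101\})
\]
satisfy \eqref{data}. Let $\mu_1$ be the resulting rate. Consider an operational period beginning at $\sigma_0$. Each time $\sigma_j$ that is reached before the next failure starts a stay in state $0$ of mean length $1/\Lambda$. By Jensen's inequality and Proposition \ref{prop_sync} (1), the expected time in state $0$ during this period is at least
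\[
\frac1\Lambda\sum_{j\ge1}\E e^{-\lambda_2(\sigma_j-\sigma_0)}\ge\frac{e^{-100M}}\Lambda\sum_{j\ge0}e^{-jM\lambda_2\Delta_1}\ge\frac c{\lambda_1\lambda_2\Delta_1}.
\]
Operational periods begin at the long-run rate $\lambda_2A_e\ge\lambda_2/101$, and the one in progress at time $T$ has mean remaining length $1/\lambda_2$. Hence $\mean{p_0}\ge c/(\lambda_1\Delta_1)\ge c\,\alpha_0$.

\emph{Step 5: the case $\lambda_2L\ge100$.} The data
\[
(\lambda,\bar\nu,\ell,b)=\Big(\lambda_1,\frac{\bar\mu_1}{200\alpha_1},\ell_1,\frac\beta{200}\Big)
\]
satisfy \eqref{data} by \eqref{alpha0}. Let $\nu$ be the resulting rate, with parameters $n_1,D_1$ and pulse times $s_k$. By \eqref{Dbounds}--\eqref{gaps}, the intervals $J_k=[t_k,t_k+1/\lambda_2)$ are disjoint and occupy at most one sixth of the time. Define
\begin{equation}\label{nested}
\mu_1(x,t)=\nu(x,t-t_k+s_k)\qquad\text{for }t\in J_k.
\end{equation}
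This prescription and $\mu_2$ both have period $T_0=2n_1n_2D_2$, which corresponds to $k\mapsto k+n_1n_2$.

Since $D_1\le4\Delta_1<1/\lambda_2$, any time lies in at most $1+1/(\lambda_2D_1)\le2/(\lambda_2D_1)$ of the intervals $[s_k,s_k+1/\lambda_2)$. By Proposition \ref{prop_mean}, the mean effort used in \eqref{nested} is therefore
\begin{align*}
\frac{n_2}{T_0}\sum_{k=0}^{n_1-1}\int_{s_k}^{s_k+1/\lambda_2}\nu(x,t)\,dt
&\le\frac{n_2}{T_0}\cdot\frac2{\lambda_2D_1}\cdot2n_1D_1\bar\nu(x)\\
&=\frac{2\bar\nu(x)}{\lambda_2D_2}\le100\alpha_1\bar\nu(x)=\frac{\bar\mu_1(x)}2.
\end{align*}
Outside $\bigcup_kJ_k$, let $\mu_1$ be the function of $x$ alone that makes $\mean{\mu_1}=\bar\mu_1$. It lies between $\bar\mu_1/2$ and $2\bar\mu_1$. Thus $\mu_1/\bar\mu_1$ is bounded, and it is bounded away from zero for $x\ge4L/5$. So $\vec\mu\in\Uper$.

Consider an operational period beginning at $\sigma\in[t_k,t_k+\delta)$. The shift in \eqref{nested} takes $\sigma$ into the pulse $[s_k,s_k+\delta)$ of $\nu$. With probability at least $e^{-1}$, no shock of type $2$ occurs in the rest of $J_k$. Conditionally on this event, the system follows the shifted two-state process with rates $(\lambda_1,\nu)$ until the end of $J_k$.

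By Proposition \ref{prop_sync} (2), on average at least $c/(\lambda_2\Delta_1)$ stays in state $0$ then begin in $[\sigma,\sigma+1/(2\lambda_2)]$. Each lasts at least $1/\lambda_1$ with probability $e^{-1}$. These stretches of length $1/\lambda_1$ lie in $J_k$, because $\delta+1/(2\lambda_2)+1/\lambda_1<1/\lambda_2$ by \eqref{remaining}. So the operational period contributes an expected time of at least $c/(\lambda_1\lambda_2\Delta_1)$ in state $0$ during $J_k$. Different operational periods are disjoint, and \eqref{count} gives
\[
\mean{p_0}\ge\frac c{\lambda_1\lambda_2\Delta_1\Delta_2}=c\,\alpha_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_sharp}]
Here $G_2(x)=1-x$ and $G_1(x)=e^{-N^2x}(1-x)^{N^2}\ge(1-x)^{2N^2}$. Thus $\rho_2=N^2/2$ and $\rho_1\ge N/3$, which gives the bounds on $A_e$ and $p_{e0}$.

We have $\bar H_2(x)\ge x$ for all $x$, and $\bar H_2(x)\le2x$ for $x\le1/2$. So \eqref{alpha1} gives $1/(2N)\le\ell_2\le1/N$ and $1/(2N)\le\alpha_1\le2/N$. Since $\bar H_1(x)\ge N^2x$, \eqref{alpha0} gives $N^5\ell_1^2\le2/N$, that is, $\lambda_1\ell_1\le\sqrt2$. Hence $\alpha_0\ge1/(6N)$, and Theorem \ref{thm_main1} applies with $\beta=\ln2$.
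\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main2}]
For $0<l<L$ let $\zeta_i(x)=\min\{\bar H_i(x)/\bar H_i(l),1\}$. Consider the time-independent rates
\[
\mu_i^{\tau}=\bar\mu_i+\tau(1+\rho_i)\zeta_i'=\Big(1+\frac{\tau(1+\rho_i)}{\bar H_i(l)}\one_{(0,l)}\Big)\bar\mu_i.
\]
For small $|\tau|$ they are admissible and satisfy $|\mu_i^\tau-\bar\mu_i|\le\eta\bar\mu_i$. By \eqref{steady}, the $q$th power of their steady good-state probability is
\[
F_l(\tau)=\prod_{i=1}^2\Big(1+\rho_i\int e^{-\tau(1+\rho_i)\zeta_i}\,d\pi_i\Big)^{-q}.
\]
As $l\to0$, the integrals $\int\zeta_i\,d\pi_i$ and $\int\zeta_i^2\,d\pi_i$ tend to $1$. Hence $F_l''(0)\to F''(0)$, where
\[
F(\tau)=\prod_{i=1}^2\big(1+\rho_ie^{-\tau(1+\rho_i)}\big)^{-q}.
\]
With $R=\rho_1+\rho_2$ we have $(\ln F)'(0)=qR$ and $(\ln F)''(0)=-qR$. Therefore
\[
F''(0)=p_{e0}^q\,qR\,(qR-1)>0.
\]
Choose $l$, and then $\tau>0$, so small that $\frac12(F_l(\tau)+F_l(-\tau))>F_l(0)=p_{e0}^q$.

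Use the rates $\mu_i^\tau$ and $\mu_i^{-\tau}$ alternately, each for a time $T_0$. This defines an element of $\Uper$. On each half period, Proposition \ref{prop_basic} (3) compares the solution with the steady state of the rates in use. It shows that $\mean{p_0^q}\to\frac12(F_l(\tau)+F_l(-\tau))$ as $T_0\to\infty$, which proves the first assertion. For $A$, keep only the factor $i=2$, so that $R=\rho_2$.

Finally, $A_e<1/2$ is equivalent to $\rho_2>1$. The case $q=1$ and Theorem \ref{thm_power} together give \eqref{main2}.
\end{proof}

\begin{remark}\label{rem_log}
Slow switching detects the threshold, but it cannot produce the gain in Corollary \ref{cor_sharp}. Assume \eqref{NBUE} and $\rho_2\ge1$. Suppose that the system spends fractions $f_k$ of the time at the steady states of time-independent rates $\vec\mu^{\,k}$, with $\sum_kf_k\mu_2^k\le\bar\mu_2$. Let $A_e^k$ be their availabilities.

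Let $z\ge2e/\rho_2$ and $x=e/(\lambda_2z)$, so that $x\le m_2/2$. If $\int_0^x\mu_2^k\,dy\le1$, then the mean repair time for $\mu_2^k$ is at least $x/e$, and hence $A_e^k\le z$. Moreover, $G_2(x)\ge U_2(x)\ge1-x/m_2$ gives $\bar H_2(x)\le2x/m_2$. By Markov's inequality, the indices with $A_e^k>z$ thus have total weight at most $\bar H_2(x)\le2e/(\rho_2z)$. Therefore
\[
\sum_kf_kA_e^k\le\int_0^1\min\Big\{1,\frac{2e}{\rho_2z}\Big\}\,dz\le\frac{2e(1+\ln\rho_2)}{\rho_2}.
\]
In Corollary \ref{cor_sharp} this is $O(N^{-2}\ln N)$, compared with $c/N$ for the schedule \eqref{nested}.
\end{remark}

\begin{remark}
Condition \eqref{NBUE} cannot be omitted from the statements about $V_1$ in \eqref{main1}--\eqref{main2}. Let $L=1$, $h>0$ and
\[
\mu^a(x)=\frac1{1-x}+ae^h\one_{(0,e^{-h})}(x),\qquad\bar\mu_2=\mu^h.
\]
Then $m_2\ge e^{-h}/2$. Choose $\lambda_2$ so that $A_e$ has any fixed value in $(0,1)$. Switch slowly between $a=h+\sqrt h$, used for the fraction $h/(h+\sqrt h)$ of the time, and $a=0$. The mean rate is $\bar\mu_2$. The mean repair time in the first phase is at most $e^{-h}/h+e^{-h-\sqrt h}=o(m_2)$. Hence $V_1\to1$ as $h\to\infty$.
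\end{remark}

\section{Conclusion}\label{sec_concl}

We have measured how far space-time dependent repair can improve on the steady state of the three-state system when the mean repair rates are prescribed. Under \eqref{NBUE}, holding the system at its steady state maximizes the long-run good-state probability exactly when $\rho_1+\rho_2\le1$, and the long-run availability exactly when $\rho_2\le1$. Beyond these thresholds the gain is limited by a cube root and a square root, respectively. Schedules built from Sidon sets show that both exponents are optimal.

We have not determined the optimal constant factors, nor whether the dependence on $\beta$ in Theorem \ref{thm_main1} is necessary. The schedules use large peak rates, and the size of the gain under an additional bound on $\mu_i/\bar\mu_i$ is also left open.

\section{Appendix}

{\it Proof of Proposition \ref{prop_ineq}.} The function $\ln v$ has an integrable upper bound, so its integral is defined in $[-\infty,\infty)$. Put $s=u^{1/\rho}$, so that
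\[
\int_0^1v\,dz=\frac{(1+\rho)s^{-\rho}-1}\rho.
\]

Suppose first that $s\le1$, and let $v_s(z)=\max\{z,s\}^{-1-\rho}$. Direct integration gives
\[
\int_0^1v_s\,dz=s^{-\rho}+\frac{s^{-\rho}-1}\rho=\int_0^1v\,dz,\qquad\int_0^1\ln v_s\,dz=(1+\rho)(1-s).
\]
We have
\[
\ln v-\ln v_s\le\frac{v-v_s}{v_s}\le s^{1+\rho}(v-v_s).
\]
The second inequality is an equality for $z\le s$. For $z>s$ it holds because $v\le v_s$ and $1/v_s\ge s^{1+\rho}$. The right side has integral zero, which proves the claim in this case.

Suppose now that $s>1$. By Jensen's inequality, $\int_0^1\ln v\,dz\le f(s)$, where
\[
f(r)=\ln\frac{(1+\rho)r^{-\rho}-1}\rho,\qquad1\le r\le s.
\]
The argument of the logarithm is decreasing in $r$ and positive at $r=s$, so $f$ is well defined. We have $f(1)=0$ and
\[
f'(r)=-\frac{\rho(1+\rho)}{(1+\rho)r-r^{1+\rho}}.
\]
The denominator is positive, and by Bernoulli's inequality it is at most $\rho$. Hence $f'\le-(1+\rho)$ and $f(s)\le(1+\rho)(1-s)$. \hfill$\Box$

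\end{document}
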